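\documentclass[leqno,11pt]{article}
\usepackage{times,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\LA}{L5^{AC}_N}
\newcommand{\LM}{L5^{AC^-}_N}
\newcommand{\KP}{\mathit{KP}}
\newcommand{\KC}{\mathit{KC}}
\newcommand{\ML}{\mathit{ML}}
\newcommand{\TRUE}{\mathit{TRUE}}

\begin{document}

\title{Access-based Knowledge is Undecidable\\ over the Kreisel--Putnam Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewitzka's logic $\LA$ of access-based knowledge is complete for a class of Heyting algebra expansions. We ask how far this theorem can be pushed towards finite models and towards concrete intended models. If the Kreisel--Putnam axiom is added to the intuitionistically acceptable axioms, the logic becomes undecidable and fails to have the finite model property, already for one agent. The same holds over every intermediate logic between the Kreisel--Putnam logic and Medvedev's logic. For two or more agents, it also holds if no axiom is added but factivity is weakened to intuitionistic reflection. In contrast, $\LA$ itself and its extension by weak excluded middle have the finite model property. We further show that every reflexive Kripke structure yields, by team semantics, an intended model in which common knowledge is the infinite conjunction. The logic of these models is $\Pi^1_1$-complete for every $N\ge 1$, so no effective addition of axioms captures it.
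\end{abstract}

\section{Introduction}

An algebraic completeness theorem invites two kinds of improvement. One may try to use only finite algebras, which gives a decision procedure. One may also try to use only concrete algebras in which the operators have their intended meaning. We prove lower bounds that limit both projects for the access-based knowledge of Lewitzka \cite{lew}. We first recall the concepts of knowledge involved and the related work, and then describe our results.

\subsection{Verification and access: Artemov and Protopopescu 2016, Lewitzka 2020}

In the logic $\mathit{IEL}$ of Artemov and Protopopescu \cite{artpro}, knowledge results from verification. It satisfies co-reflection $\varphi\to K\varphi$ and intuitionistic reflection $K\varphi\to\neg\neg\varphi$, but not factivity $K\varphi\to\varphi$. In \cite{lew}, knowledge results from access to a proof. It is factive and distributes over disjunction. The resulting systems $\LM$ and $\LA$ for $N$ agents are classical modal logics with an operator $\square$ for intuitionistic truth and operators $C_G$ for common knowledge.

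Both concepts are interpreted in \cite{lew} within one class of Heyting algebra expansions, whose definition asks only for intuitionistic reflection. A model is \textit{intended} if $C_G\varphi$ is true exactly when all iterates of `everyone in $G$ knows $\varphi$' are true. The examples of intended models given there are linearly ordered, and decidability is not discussed. For intuitionistic common knowledge without distribution over disjunction, Zenger \cite{zen} proves decidability and the finite model property of several systems.

\subsection{Problems and teams: Medvedev 1962, V\"a\"an\"anen 2008}

Access to a proof may also be read as access to the solution of a problem. Medvedev's logic $\ML$ of finite problems \cite{med} contains the scheme
\begin{equation}\label{kp}
(\neg\varphi\to\psi\vee\chi)\to(\neg\varphi\to\psi)\vee(\neg\varphi\to\chi),
\end{equation}
which axiomatizes the Kreisel--Putnam logic $\KP$. Gabbay \cite{gab} showed that $\KP$ is decidable and has the finite model property. The logic $\ML$ has recently been proved undecidable by Almeida and Knudstorp \cite{almknu} and by Pawlowski \cite{paw}; it is $\Pi^0_1$-complete.

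In team semantics, formulas are evaluated at sets of worlds. Our clause for knowledge is the clause for the box in modal team semantics \cite{vaa,yan}, where it is known to distribute over intuitionistic disjunction. The connection between team semantics and $\ML$ is also known \cite{ciaroe}. Our use of a single tiling formula for a whole interval of logics follows a familiar pattern, see Knudstorp \cite{knu}.

\subsection{Limits of completeness}

We prove the following.
\begin{itemize}
\item For $N\ge1$ and every intermediate logic $J$ with $\KP\subseteq J\subseteq\ML$, the logics $\LA+J$ and $\LM+J$ are undecidable and lack the finite model property. For $N\ge2$, adding positive and negative introspection does not change this (Corollary \ref{named}).
\item For $N\ge 2$, the same two conclusions hold for the logic $W_N$ that results from $\LA$ by weakening factivity to intuitionistic reflection. It suffices to do so for one agent, who may also obey co-reflection (Corollary \ref{named}). Thus the common framework of \cite{lew} contains undecidable combinations of verification and access.
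\item Every reflexive Kripke structure determines an intended $\LA$-model, its \textit{team model} (Theorem \ref{team}). For $N\ge1$, validity in all team models is $\Pi^1_1$-complete (Theorem \ref{pi11}).
\end{itemize}
The propositional part of the logic of team models is $\ML$, so \cite{almknu,paw} already imply that this logic is $\Pi^0_1$-hard. Those results give neither $\Pi^1_1$-hardness nor undecidability over the decidable base $\KP$, and our proofs do not use them.

For comparison, we apply the method of Blok and van Alten \cite{bloalt} to show that $\LA$ and its extension by weak excluded middle have the finite model property (Theorem \ref{fmp}). So the undecidability is caused by the two changes.

The idea of the lower bounds is as follows. An operator that preserves meets and joins acts on prime filters like a function. Take three such operators, named by letters $a,b,c$, with $c$ below $a$ and $b$. Then the word $a^icb^j$ lies below both $a^{i+1}b^j$ and $a^ib^{j+1}$. This suffices to pass a tile from one column of a grid to the next, although $a$ and $b$ need not commute. In $\LA$, the modal and epistemic operators all lie below the identity, and Higman's lemma rules out such an encoding. Each of the two changes supplies operators that do not lie below the identity.

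\section{The logics $\LA+\KP$ and $W_N$}

Let $I=\{1,\dots,N\}$. A group is a non-empty subset of $I$. Formulas are built from variables and $\bot$ by $\wedge,\vee,\to,\square$, $K_i$ for $i\in I$, and $C_G$ for groups $G$. The symbols $\neg,\top,\leftrightarrow$ are the usual abbreviations, and $E_G\varphi:=\bigwedge_{i\in G}K_i\varphi$. The axioms of $\LA$ are all instances of intuitionistic tautologies, the scheme (TND) $\varphi\vee\neg\varphi$, and the following schemes, numbered as in \cite{lew}.
\begin{center}
\begin{tabular}{ll}
(i) & $\square(\varphi\vee\psi)\to\square\varphi\vee\square\psi$\\
(ii) & $\square\varphi\to\varphi$\\
(iii) & $\square(\varphi\to\psi)\to(\square\varphi\to\square\psi)$\\
(iv) & $\square\varphi\to\square\square\varphi$\\
(v) & $\neg\square\varphi\to\square\neg\square\varphi$\\
(vi) & $K_i\varphi\to\varphi$\\
(vii) & $K_i(\varphi\to\psi)\to(K_i\varphi\to K_i\psi)$\\
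(viii) & $K_i(\varphi\vee\psi)\to K_i\varphi\vee K_i\psi$\\
(ix) & $C_G(\varphi\to\psi)\to(C_G\varphi\to C_G\psi)$\\
(x) & $C_G(\varphi\vee\psi)\to C_G\varphi\vee C_G\psi$\\
(xi) & $\square\varphi\to\square C_G\varphi$\\
(xii) & $C_G\varphi\to K_i\varphi$, for $i\in G$\\
(xiii) & $C_G\varphi\to C_GK_i\varphi$, for $i\in G$\\
(xiv) & $C_G\varphi\to C_{G'}\varphi$, for $G'\subseteq G$\\
(xv) & $C_G\varphi\to C_GC_G\varphi$
\end{tabular}
\end{center}
All axioms other than (TND) are called \textit{acceptable}. The rules are Modus Ponens and (AN), which infers $\square\varphi$ for an acceptable axiom $\varphi$. The system $\LM$ omits (x) and (xv).

\begin{definition}
The system $W_N$ is $\LA$ with (vi) replaced by the acceptable scheme $K_i\varphi\to\neg\neg\varphi$. If $\mathcal L$ is $\LM$, $\LA$ or $W_N$, and $J$ is a set of formulas, then $\mathcal L+J$ has all substitution instances of members of $J$ as further acceptable axioms. By a system we mean any logic of this form.
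\end{definition}

Scheme \eqref{kp} is a classical tautology, and the two forms of reflection are classically equivalent. Hence both of our changes only affect the formulas to which (AN) applies. We write $\KC$ for the logic of $\neg\varphi\vee\neg\neg\varphi$; it contains $\KP$. Recall that $\ML$ consists of the propositional formulas valid on all intuitionistic frames $(\mathcal P(Y)\smallsetminus\{\varnothing\},\supseteq)$, with $Y$ finite and non-empty.

\section{Algebraic semantics}

We use the same symbols for connectives and for the operations that interpret them. The next definition is \cite[Definition 3.2]{lew}, in the form given by \cite[Theorem 3.5]{lew}.

\begin{definition}
A model is a Heyting algebra with an ultrafilter $\TRUE$ and unary operations $\square,K_i,C_G$ such that:\\
(M1) $m\vee m'=\top$ implies $m=\top$ or $m'=\top$;\\
(M2) $\square\top=\top$, and $\square m=\bot$ for $m\ne\top$;\\
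(M3) $K_i$ and $C_G$ preserve $\top$ and $\wedge$;\\
(M4) $K_im\le\neg\neg m$, and $C_Gm\le K_im\wedge C_GK_im\wedge C_{G'}m$ for $i\in G$, $G'\subseteq G$.\\
It is an $\mathcal L$-model if every acceptable axiom of $\mathcal L$ denotes $\top$ under every assignment. A formula is valid in a model if its value lies in $\TRUE$ under every assignment.
\end{definition}

A system $\mathcal L$ has the \textit{finite model property} if every non-theorem fails in a finite $\mathcal L$-model. A model is \textit{intended} if, for all $G$ and $m$, we have $C_Gm\in\TRUE$ iff $E_G^nm\in\TRUE$ for all $n\ge0$; see \cite[Theorem 5.6]{lew}.

\begin{lemma}\label{compl}
The theorems of a system $\mathcal L$ are the formulas valid in all $\mathcal L$-models.
\end{lemma}

\begin{proof}
Soundness is immediate. For completeness, the construction of \cite[Section 4]{lew} applies, and we recall why. Let $\Psi$ be a maximal consistent set containing the negation of a given non-theorem. Identify $\varphi$ and $\psi$ if $\square(\varphi\leftrightarrow\psi)\in\Psi$. For each unary operator $O$, the formula $\square(\varphi\to\psi)\to\square(O\varphi\to O\psi)$ follows from (iii), (iv), (vii), (ix), (xi), (xii) and (AN), without (vi). So we have a congruence. The quotient is a Heyting algebra in which the class of $\varphi$ is $\top$ iff $\square\varphi\in\Psi$, and the classes of members of $\Psi$ form an ultrafilter. Axiom (i) gives (M1), and (iv), (v) give (M2). Every element is the class of a formula. By (AN), all acceptable axioms therefore denote $\top$ under every assignment, which also gives (M3) and (M4).
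\end{proof}

We now construct the two classes of models that our lower bounds use.

\begin{definition}
Let $X$ be a set with a point $x_0$ and reflexive relations $R_i$, $i\in I$. Let $R_G$ be the transitive closure of $\bigcup_{i\in G}R_i$. A complex is a set of finite subsets of $X$ that contains $\varnothing$ and is closed under subsets. For a complex $m$ and any $Y\subseteq X$, write $Y\Vdash m$ if all finite subsets of $Y$ belong to $m$. The team model of $(X,(R_i),x_0)$ is the complete Heyting algebra of all complexes, ordered by inclusion, with $\square$ given by (M2), $\TRUE=\{m\mid\{x_0\}\in m\}$, and
\[
K_im=\{Y\text{ finite}\mid R_i[Y]\Vdash m\},\qquad C_Gm=\{Y\text{ finite}\mid R_G[Y]\Vdash m\}.
\]
It is a partition model if all $R_i$ are equivalence relations.
\end{definition}

Put $|m|:=\{x\in X\mid\{x\}\in m\}$. The map $m\mapsto|m|$ is a homomorphism to the Boolean algebra $\mathcal P(X)$.

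\begin{lemma}\label{forcing}
In a team model, the following hold for all $Y\subseteq X$.\\
(a) $Y\Vdash m\wedge m'$ iff $Y\Vdash m$ and $Y\Vdash m'$; and $Y\Vdash m\vee m'$ iff $Y\Vdash m$ or $Y\Vdash m'$.\\
(b) $Y\Vdash m\to m'$ iff $Y'\Vdash m$ implies $Y'\Vdash m'$ for all $Y'\subseteq Y$.\\
(c) $Y\Vdash K_im$ iff $R_i[Y]\Vdash m$; and $Y\Vdash C_Gm$ iff $R_G[Y]\Vdash m$.\\
(d) $Y\Vdash\neg m$ iff $Y\cap|m|=\varnothing$; and $Y\Vdash\neg m\to m'$ iff $Y\cap|\neg m|\Vdash m'$.
\end{lemma}

\begin{proof}
(a): Meets and joins are intersections and unions. If $Y$ has finite subsets $Y_1\notin m$ and $Y_2\notin m'$, then $Y_1\cup Y_2\notin m\cup m'$.\\
(b): For finite $Y$, this describes the Heyting implication. The general case follows by passing to finite subsets.\\
(c): For any relation $R$, each finite subset of $R[Y]$ lies in $R[Y']$ for a finite $Y'\subseteq Y$.\\
(d): This follows from (b) and $\bot=\{\varnothing\}$.
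\end{proof}

\begin{theorem}\label{team}
Every team model is an intended $(\LA+\ML)$-model in which $C_Gm=\bigwedge_{n\ge0}E_G^nm$. The induction scheme $C_G(\varphi\to E_G\varphi)\to(\varphi\to C_G\varphi)$ denotes $\top$. In partition models, so do the introspection schemes $K_i\varphi\to K_iK_i\varphi$ and $\neg K_i\varphi\to K_i\neg K_i\varphi$.
\end{theorem}

\begin{proof}
We use Lemma \ref{forcing}. Item (a) with $Y=X$ gives (M1). By (a) and (c), the operators $K_i$ and $C_G$ preserve $\top,\wedge,\vee$. Schemes (vi) and (xii)--(xv) hold because $R_i$ is reflexive, $R_G$ is transitive, and $R_G$ contains $R_i$ and $R_{G'}$ for $i\in G$, $G'\subseteq G$. At a finite non-empty $Y$, the propositional clauses are those of the frame of non-empty subsets of $Y$. So the members of $\ML$ denote $\top$. In particular \eqref{kp} does, as is also clear from (a) and (d).

For a word $u=i_1\dots i_n$ over $G$, let $R_u[Y]$ result from $Y$ by taking images under $R_{i_1},\dots,R_{i_n}$ in turn. Then $Y\Vdash E_G^nm$ iff $R_u[Y]\Vdash m$ for all $u$ of length $n$. By reflexivity, $R_u[Y]\cup R_v[Y]\subseteq R_{uv}[Y]$. So $R_G[Y]$ is the directed union of the sets $R_u[Y]$, and each of its finite subsets lies in one of them. This proves the equation for $C_Gm$. The model is intended since $\TRUE$ is closed under arbitrary meets.

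If $R_G[Y]\Vdash m\to E_Gm$, $Y'\subseteq Y$ and $Y'\Vdash m$, then $R_u[Y']\Vdash m$ by induction on $u$. This gives the induction scheme. In a partition model, $R_i$ is transitive and $|K_im|$ is a union of $R_i$-classes. By (c) and (d), this gives the introspection schemes.
\end{proof}

\begin{definition}
Let $N\ge2$. A mixed model is a $W_N$-model in which $m\le K_2m$, $K_im\le m$ for $i\ne2$, and $C_Gm=\bigwedge_{n\ge0}E_G^nm$, for all $m$ and $G$.
\end{definition}

Thus agent $2$ obeys the axioms of $\mathit{IEL}$ together with (viii), and the other agents obey the axioms of access-based knowledge.

\begin{example}\label{words}
\normalfont
For words over $\{d,e\}$, let $w\preceq w'$ if $w'$ results from $w$ by deleting some letters $d$ and then inserting some letters $e$. This is a preorder compatible with concatenation. On upward closed languages $L$, define
\[
K_1L=\{w\mid wd\in L\},\qquad K_2L=\{w\mid we\in L\},\qquad K_iL=L\ \ (i\ge3).
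\]
These operations preserve unions and intersections, and $K_1L\subseteq L\subseteq K_2L$. Put $C_GL=\bigcap_nK_1^nL$ if $1\in G$, and $C_GL=L$ otherwise. Since the sequence $K_1^nL$ decreases, $C_G$ preserves binary unions. We have $E_G=K_1$ if $1\in G$, and $L\subseteq E_GL$ otherwise. So in both cases $C_GL=\bigcap_nE_G^nL$. The inequalities expressed by (xii)--(xv) follow directly.

Let $\Lambda$ be the lattice of all upward closed languages, or a finite sublattice closed under $K_1$ and $K_2$, and hence under all $C_G$. Adjoin a new least element $\bot$ and a new greatest element $\top$, both fixed by all $K_i$ and $C_G$. The result is a Heyting algebra with (M1), in which $\neg\neg m=\top$ for all $m\ne\bot$. So $K_im\le\neg\neg m$ holds. With $\TRUE=\{m\mid m\neq\bot\}$ and $\square$ given by (M2), we obtain a mixed model $\mathcal M(\Lambda)$.
\end{example}

\section{Undecidability and the Finite Model Property}

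A \textit{domino system} $D=(T,H,V)$ consists of a finite non-empty set $T$ of tiles and relations $H,V\subseteq T^2$. A \textit{tiling} is a map $\theta\colon\mathbb N^2\to T$ such that always $(\theta(i,j),\theta(i+1,j))\in H$ and $(\theta(i,j),\theta(i,j+1))\in V$. It is \textit{periodic} if, for some $k\ge1$, always $\theta(i+k,j)=\theta(i,j)=\theta(i,j+k)$. We use the following results; see also \cite[Section 3.1]{bgg}.
\begin{itemize}
\item[(D1)] The set of domino systems without a tiling is $\Sigma^0_1$-complete. Some domino system has a tiling but no periodic one \cite{ber}.
\item[(D2)] The set of domino systems with a periodic tiling is $\Sigma^0_1$-complete, and is recursively inseparable from the set in (D1) \cite{gurkor}.
\end{itemize}
We treat three cases together. Each specifies a system $\mathcal L$ and a class $\mathcal K$ of $\mathcal L$-models.
\begin{itemize}
\item[(A)] $N\ge1$, $\mathcal L=\LM+\KP$, and $\mathcal K$ is the class of team models.
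\item[(B)] $N\ge2$, $\mathcal L=\LM+\KP$, and $\mathcal K$ is the class of partition models.
\item[(C)] $N\ge2$, $\mathcal L=W_N$, and $\mathcal K$ is the class of mixed models.
\end{itemize}

\begin{definition}\label{ops}
In cases (A) and (B), fix variables $y,y'$ and put
\[
\tau=\neg y,\quad\sigma_a=\neg\neg(y\wedge y'),\quad\sigma_b=\neg\neg(y\wedge\neg y'),\quad\sigma_c=\neg\neg y.
\]
For $\alpha\in\{a,b,c\}$, let $[\alpha]\varphi:=K_1(\sigma_\alpha\to K_h(\tau\to\varphi))$, where $h=1$ in case (A) and $h=2$ in case (B). In case (C), put
\[
U=K_2K_2C_{\{2\}}K_1,\quad U'=K_2K_2K_2K_1,\quad [a]=UU',\quad[b]=U'U,\quad[c]=UU.
\]
For a word $u=\alpha_1\dots\alpha_n$, we write $[u]$ for $[\alpha_1]\dots[\alpha_n]$.
\end{definition}

\begin{lemma}\label{triple}
In every $\mathcal L$-model and under every assignment, the maps $[a],[b],[c]$ preserve $\top,\wedge,\vee$, and $[c]m\le[a]m\wedge[b]m$.
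\end{lemma}

\begin{proof}
In cases (A) and (B), the map $m\mapsto(\sigma\to m)$ preserves $\top$ and $\wedge$. If $\sigma$ is a negation, it preserves $\vee$ by \eqref{kp}. Now use (viii) and $\sigma_a,\sigma_b\le\sigma_c$. In case (C), use (viii), (x) and the inequality $Um\le U'm$, which follows from (xii).
\end{proof}

Given $D$, take variables $o,l_r,p_{r,t},q_{r,t}$ for $r\in\{0,1\}$ and $t\in T$. The index $r$ is read modulo $2$ and records the parity of a column. Put $P_r=\bigvee_tp_{r,t}$ and $Q_r=\bigvee_tq_{r,t}$. Let $\Theta_D$ be the conjunction of all the following formulas:
\begin{center}
\begin{tabular}{lll}
(T1) & $l_r\to[a]l_{r+1}\wedge P_r\wedge[c]Q_r$\\
(T2) & $P_r\to[b]P_r$ \ and \ $Q_r\to[b]Q_r$\\
(T3) & $p_{r+1,s}\wedge q_{r,t}\to o$ & for $s\ne t$\\
(T4) & $p_{r,s}\wedge[b]q_{r,t}\to o$ & for $(s,t)\notin H$\\
(T5) & $p_{r,s}\wedge[b]p_{r,t}\to o$ & for $(s,t)\notin V$\\
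(T6) & $[a]o\vee[b]o\to o$.
\end{tabular}
\end{center}
Finally, let
\[
\varphi_D:=\square\Theta_D\to\square(l_0\to o).
\]
From now on, we identify formulas with their values under a given assignment. By (M2), an assignment refutes $\varphi_D$ iff (T1)--(T6) hold as inequalities and $l_0\not\le o$.

\begin{lemma}\label{extract}
Suppose that $\Theta_D=\top$ in an $\mathcal L$-model, and let $F$ be a prime filter with $l_0\in F$ and $o\notin F$. For every $(i,j)$ there is a tile $t$ with $[a^ib^j]p_{i,t}\in F$. Every map $\theta$ that chooses such tiles is a tiling. If the model is finite, then $D$ has a periodic tiling.
\end{lemma}

\begin{proof}
Put $F_u=\{m\mid[u]m\in F\}$. By Lemma \ref{triple}, $F_u$ is a filter, possibly improper, which contains a join only if it contains one of its terms. Moreover, $m\in F_{u\alpha}$ iff $[\alpha]m\in F_u$, and $F_{ucv}\subseteq F_{uav}\cap F_{ubv}$. By (T6), $o\notin F_u$ for all $u\in\{a,b\}^*$. By (T1) and (T2),
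\[
l_i\in F_{a^i},\qquad P_i\in F_{a^ib^j},\qquad Q_i\in F_{a^icb^j}.
\]
So the required tiles exist. Let $\theta$ choose such tiles.

The filter $F_{a^ib^j}$ contains $p_{i,\theta(i,j)}$ and $[b]p_{i,\theta(i,j+1)}$, but not $o$. Hence (T5) gives the vertical condition. Next, choose $t$ with
\[
q_{i,t}\in F_{a^icb^j}\subseteq F_{a^{i+1}b^j}\cap F_{a^ib^{j+1}}.
\]
Applying (T3) in $F_{a^{i+1}b^j}$, we get $t=\theta(i+1,j)$. Also $[b]q_{i,t}\in F_{a^ib^j}$, so (T4) gives $(\theta(i,j),t)\in H$. This is the horizontal condition.

In a finite model, there is an even $k\ge2$ such that $[a^{2k}]=[a^k]$ and $[b^{2k}]=[b^k]$ as maps. Let $\theta$ always choose the least possible tile in some fixed order. Then $(i,j)\mapsto\theta(i+k,j+k)$ is a tiling with period $k$.
\end{proof}

\begin{lemma}\label{counterAB}
In cases (A) and (B), if $D$ has a tiling $\theta$, then $\varphi_D$ fails in a member of $\mathcal K$. If $\theta$ is periodic, this member can be chosen finite.
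\end{lemma}

\begin{proof}
Let $Z=\mathbb N^2$. If $\theta$ is periodic, we may instead take $Z=(\mathbb Z/k)^2$, for an even period $k$. Write $z+a$ for $z+(1,0)$ and $z+b$ for $z+(0,1)$. Let $X=Z\cup(Z\times\{a,b\})$, with $x_0=(0,0)$ and arrows
\[
z\longrightarrow(z,\alpha)\longrightarrow z+\alpha\qquad(z\in Z,\ \alpha\in\{a,b\}).
\]
In case (A), $R_1$ is the reflexive closure of the set of all arrows. In case (B), $R_1$ and $R_2$ are the equivalence relations generated by the arrows of the first and of the second kind, respectively. All other $R_i$ are the identity. Choose $y,y'$ so that $|\tau|=Z$ and $|\sigma_\alpha|=Z\times\{\alpha\}$ for $\alpha\in\{a,b\}$. By Lemma \ref{forcing}, for $\alpha\in\{a,b,c\}$,
\begin{equation}\label{action}
Y\Vdash[\alpha]m\ \text{ iff }\ Y\alpha\Vdash m,\quad\text{where }Y\alpha:=R_h\bigl[R_1[Y]\cap|\sigma_\alpha|\bigr]\cap|\tau|.
\end{equation}
For $Y\subseteq Z$, we have $Ya=Y+a$, $Yb=Y+b$ and $Yc=Ya\cup Yb$.

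Let $o$ be the complex of all finite sets disjoint from $Z$. Let the remaining variables denote the least complexes containing the following sets, where $i\equiv r\pmod 2$:
\begin{center}
\begin{tabular}{ll}
$l_r$: & the sets $\{(i,0)\}$;\\
$p_{r,t}$: & the sets $\{(i,j)\}$ with $\theta(i,j)=t$;\\
$q_{r,t}$: & the sets $\{(i+1,j),(i,j+1)\}$ with $\theta(i+1,j)=t$.
\end{tabular}
\end{center}
It suffices to check (T1) and (T2) on these generators, where they are immediate. If $Y$ meets $Z$, then so do $Ya$ and $Yb$. This gives (T6).

A non-empty member of an antecedent of (T3)--(T5) must be a singleton $\{(i,j)\}$ with $\theta(i,j)=s$. The two points of a generator of $q_{r,t}$ lie in columns of different parity. In (T3), we have $i\equiv r+1$, so $(i,j)$ is the first point of such a generator, and $s=t$. In (T4), we have $i\equiv r$, so $(i,j+1)$ is the second point of such a generator. Then $t=\theta(i+1,j)$ and $(s,t)\in H$. In (T5), we get $t=\theta(i,j+1)$ and $(s,t)\in V$. Each conclusion contradicts the side condition, so all these antecedents equal $\bot$. Finally, $\{(0,0)\}\in l_0\smallsetminus o$.
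\end{proof}

\begin{lemma}\label{counterC}
The assertion of Lemma \ref{counterAB} also holds in case (C).
\end{lemma}

\begin{proof}
We use Example \ref{words}. Encode words $u$ over $\{a,b,c\}$ letter by letter as words $\widehat u$ over $\{d,e\}$, where
\[
\widehat a=e^2de^3d,\qquad\widehat b=e^3de^2d,\qquad\widehat c=e^2de^2d.
\]
Since $C_{\{2\}}$ is the identity, $[\alpha]L=\{w\mid w\widehat\alpha\in L\}$. We claim:
\begin{equation}\label{rigid}
\widehat u\preceq\widehat v\ \text{ iff }\ v\text{ results from }u\text{ by replacing some letters }c\text{ by }a\text{ or }b.
\end{equation}
Deleting any letters $d$ from $\widehat u$ produces a final $e$ or a run of at least four letters $e$. Inserting letters $e$ removes neither feature, and $\widehat v$ has neither. Hence $\widehat u\preceq\widehat v$ holds iff the two words have equally many runs of $e$ and each run of $\widehat u$ is at most as long as the corresponding run of $\widehat v$. This proves \eqref{rigid}.

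Let $o=\{w\mid w\not\preceq\widehat v\text{ for all }v\in\{a,b\}^*\}$. Let the other variables denote the upward closures of the codes of the following words, where $i\equiv r\pmod 2$:
\begin{center}
\begin{tabular}{ll}
$l_r$: & the words $a^i$;\\
$p_{r,t}$: & the words $a^ib^j$ with $\theta(i,j)=t$;\\
$q_{r,t}$: & the words $a^icb^j$ with $\theta(i+1,j)=t$.
\end{tabular}
\end{center}
Again (T1) and (T2) hold on the generators. Condition (T6) holds since $w\preceq\widehat v$ implies $w\widehat\alpha\preceq\widehat{v\alpha}$.

Suppose that an antecedent of (T3)--(T5) is not contained in $o$. Being upward closed, it contains some $\widehat v$ with $v\in\{a,b\}^*$. By \eqref{rigid}, $v=a^ib^j$ and $\theta(i,j)=s$, where $i\equiv r+1$ in (T3) and $i\equiv r$ in (T4), (T5). By \eqref{rigid} again, the only codes of words over $\{a,b\}$ above the code of $a^{i'}cb^{j'}$ are those of $a^{i'+1}b^{j'}$ and $a^{i'}b^{j'+1}$. Parity now gives $t=\theta(i,j)$ in (T3) and $t=\theta(i+1,j)$ in (T4). In (T5), we get $t=\theta(i,j+1)$. Each contradicts the side condition. The empty word lies in $l_0\smallsetminus o$. So $\varphi_D$ fails in $\mathcal M(\Lambda)$ whenever $\Lambda$ contains these languages.

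If $\theta$ is periodic, then the generating sets are regular. The upward closure of a regular language is regular: add to an automaton an $e$-loop at every state and an empty transition parallel to every $d$-transition. Exchanging $d$ and $e$ gives the same for downward closures, so $o$ is regular too. A regular language $L$ has only finitely many quotients $\{w\mid ww'\in L\}$. The quotients of our finitely many languages therefore generate a finite lattice $\Lambda$, closed under $K_1$ and $K_2$.
\end{proof}

\begin{theorem}\label{main}
In each of the cases (A), (B), (C), the following hold for every $D$.\\
(a) $D$ has no tiling iff $\varphi_D$ is a theorem of $\mathcal L$ iff $\varphi_D$ is valid in all members of $\mathcal K$.\\
(b) $D$ has no periodic tiling iff $\varphi_D$ is valid in all finite $\mathcal L$-models iff $\varphi_D$ is valid in all finite members of $\mathcal K$.
\end{theorem}

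\begin{proof}
If $\varphi_D$ fails in an $\mathcal L$-model, then some prime filter contains $l_0$ and omits $o$. By Lemma \ref{extract}, $D$ has a tiling, and a periodic one if the model is finite. Now combine this with Lemmas \ref{compl}, \ref{counterAB} and \ref{counterC}.
\end{proof}

\begin{corollary}\label{interval}
In each of the three cases, let $\Phi$ be a set of formulas containing the theorems of $\mathcal L$.\\
(a) If $\Phi$ is valid in all finite members of $\mathcal K$, then $\Phi$ is undecidable.\\
(b) If $\Phi$ is valid in all members of $\mathcal K$, then $\Phi$ is $\Sigma^0_1$-hard, and some formula outside $\Phi$ is valid in all finite $\mathcal L$-models.\\
(c) If $\Phi$ is the set of formulas valid in a class of finite $\mathcal L$-models that includes the finite members of $\mathcal K$, then $\Phi$ is $\Pi^0_1$-hard, and so not recursively enumerable.
\end{corollary}

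\begin{proof}
Consider the set $\{D\mid\varphi_D\in\Phi\}$ and apply Theorem \ref{main}. In (a), it separates the two sets in (D2). In (b), it is the set in (D1); for the second assertion, take $\varphi_D$ for a $D$ that has only non-periodic tilings and has at least one. In (c), it is the set of domino systems without a periodic tiling.
\end{proof}

Together with Theorem \ref{team} and the definition of mixed models, this yields:

\begin{corollary}\label{named}
The following systems are undecidable and lack the finite model property:\\
(a) for $N\ge1$, the systems $\LM+J$ and $\LA+J$, where $\KP\subseteq J\subseteq\ML$, with or without the induction scheme;\\
(b) for $N\ge2$, the same systems extended by the introspection schemes;\\
(c) for $N\ge2$, the system $W_N$, with or without factivity for the agents $i\ne2$, and with or without co-reflection $\varphi\to K_2\varphi$.
\end{corollary}

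In cases (A) and (B), the formula $\varphi_D$ does not mention common knowledge. In the presence of co-reflection for agent $2$, the same can be arranged in case (C). Indeed, we may then delete $C_{\{2\}}$ from $U$, since $Um\le U'm$ still holds and $C_{\{2\}}$ is the identity in our countermodels. We leave open whether $W_1$ is decidable.

We now show that $\LA+\KP$ lies between two decidable systems. The proof follows Blok and van Alten \cite{bloalt}. It uses Higman's lemma \cite{hig}: the finite sequences over a well-quasi-order are well-quasi-ordered by embedding.

\begin{theorem}\label{fmp}
For $N\ge1$, the systems $\LA$ and $\LA+\KC$ have the finite model property and are decidable.
\end{theorem}

\begin{proof}
Let $\varphi$ fail in an $\LA$-model. Let $B$ consist of $\bot,\top$ and the values of the subformulas of $\neg\varphi$. Let $O$ be the finite set of operations $\square,K_i,C_G$. Each $\kappa\in O$ preserves $\bot,\top,\wedge,\vee$ and satisfies $\kappa(m)\le m$. Hence $v(m)\le u(m)$ whenever $u\in O^*$ is a scattered subword of $v$. Let $S$ be the closure of $B$ under $O$ and $\wedge$. Its elements are finite meets of elements $u(m)$ with $m\in B$. By two applications of Higman's lemma, $(S,\ge)$ is a well-quasi-order. In particular, there is no infinite strictly increasing sequence of downward closed subsets of $S$.

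Call a set \textit{basic} if it has the form
\[
\{x\in S\mid s\wedge u(x)\le m\}\qquad(s\in S,\ u\in O^*,\ m\in B).
\]
Basic sets are downward closed. Every infinite sequence of triples $(s,u,m)$ has an infinite subsequence along which $m$ is constant, $s$ weakly decreases and $u$ weakly increases in the subword order. Along it, the basic sets weakly increase. Hence there are only finitely many basic sets. Call their intersections \textit{closed}, and let $\overline A$ be the least closed set containing $A$.

Preimages of closed sets under the maps $x\mapsto s\wedge x$ and $x\mapsto\kappa(x)$ are closed. It follows, treating one argument at a time, that
\begin{equation}\label{nucleus}
\overline A\cap\overline{A'}=\overline{\{x\wedge x'\mid x\in A,\ x'\in A'\}},\qquad\overline{\kappa[\overline A]}=\overline{\kappa[A]}.
\end{equation}
The closed sets form a finite Heyting algebra with top $S$, bottom $\{\bot\}$ and implication $A\to A'=\{x\mid x\wedge x'\in A'\text{ for all }x'\in A\}$. Put $\kappa'(A)=\overline{\kappa[A]}$. By \eqref{nucleus}, $\kappa'$ preserves top, meets and joins, and a word $u\in O^*$ acts by $A\mapsto\overline{u[A]}$. So all inequalities between words of operations are inherited, including (vi) and (xii)--(xv). The set $S\smallsetminus\{\top\}=\{x\mid\square x\le\bot\}$ is closed and contains every proper closed set. This gives (M1), and (M2) is clear. With any ultrafilter, we obtain an $\LA$-model.

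For $m\in B$, we have $\overline{\{m\}}=\{x\in S\mid x\le m\}$. The map $m\mapsto\overline{\{m\}}$ preserves $\bot,\wedge,\to$ and each $\kappa$, whenever the result lies in $B$. The same holds for $\vee$, since a basic set containing $m$ and $m'$ contains $m\vee m'$ if the latter lies in $S$. Under the induced assignment, $\neg\varphi$ therefore has a value other than $\{\bot\}$. An ultrafilter containing this value gives a finite countermodel.

Given (M1), the axiom of $\KC$ says that the meet of two elements other than $\bot$ is never $\bot$. This property passes to the closed sets. Finally, both systems can be given by finitely many schemes, so the finite model property implies decidability.
\end{proof}

\section{Intended Models}

Team models are intended in a strong sense, since $C_Gm$ equals the infinite conjunction as a proposition. We now determine the complexity of their logic. We use a theorem of Harel \cite{har}: it is $\Sigma^1_1$-complete to decide, given $D$ and $t_0\in T$, whether $D$ has a tiling $\theta$ with $\theta(0,j)=t_0$ for infinitely many $j$. Call such a tiling \textit{recurrent}.

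We work in case (A) and write $K,C,R$ for $K_1,C_{\{1\}},R_1$. With new variables $f,g$, let $\Xi$ be the conjunction of
\begin{center}
\begin{tabular}{ll}
(R1) & $f\to K(\tau\to f)\wedge K(\sigma_b\to f)$\\
(R2) & $f\to p_{0,t_0}\vee\neg g$\\
(R3) & $\sigma_a\to C\neg g$\\
(R4) & $g\to\tau\wedge\neg K(\sigma_b\to C\neg g)$.
\end{tabular}
\end{center}
Put $\psi_{D,t_0}:=\square(\Theta_D\wedge\Xi)\to\square(l_0\wedge f\wedge g\to o)$. Conditions (R3) and (R4) produce paths that climb the first column and repeatedly reach $|g|$. Such paths may take extra steps without changing between $|\tau|$ and $|\sigma_b|$. The variable $f$ serves to absorb these steps.

\begin{lemma}\label{rec}
The formula $\psi_{D,t_0}$ fails in some team model iff $D$ has a recurrent tiling.
\end{lemma}

\begin{proof}
Let $\theta$ be recurrent. After removing finitely many rows, we may assume $\theta(0,0)=t_0$. Take the model and assignment of Lemma \ref{counterAB} for case (A), with $Z=\mathbb N^2$. Let $f$ be generated by all singletons, and $g$ by the singletons $\{(0,j)\}$ with $\theta(0,j)=t_0$. Every point has at most one $R$-successor in $|\tau|$ and at most one in $|\sigma_b|$, which gives (R1). Condition (R2) is clear. No point $(0,j)$ is reachable from a point $(z,a)$, which gives (R3). By recurrence, $|g|$ is reachable from every point $((0,j),b)$, which gives (R4). Finally, $\{(0,0)\}$ belongs to $l_0\wedge f\wedge g$ but not to $o$.

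Conversely, suppose that $\Theta_D\wedge\Xi=\top$ in a team model, and that a finite set $Y$ belongs to $l_0\wedge f\wedge g$ but not to $o$. Then $\varnothing\ne Y\subseteq|g|\subseteq|\tau|$. Apply Lemma \ref{extract} to the prime filter $\{m\mid Y\in m\}$. Since every choice of tiles there is a tiling, it suffices to show that $Y\Vdash[b^j]p_{0,t_0}$ for arbitrarily large $j$. Note that \eqref{action} holds in every team model, and that $|\tau|,|\sigma_a|,|\sigma_b|$ partition $X$.

By (R4), every point of $|g|$ starts an $R$-path whose first step leads into $|\sigma_b|$ and which ends in $|g|$. Concatenate $n$ such paths, starting in $Y$. We get a path $z_0,\dots,z_k$ with $z_0\in Y$ and $z_k\in|g|$ that passes from $|\tau|$ to $|\sigma_b|$ exactly $j$ times, for some $j\ge n$. By (R3), it avoids $|\sigma_a|$. Let $\rho_s\in\{\tau,\sigma_b\}$ be such that $z_s\in|\rho_s|$, and put
\[
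Y_0=Y,\qquad Y_s=R[Y_{s-1}]\cap|\rho_s|\quad(1\le s\le k).
\]
By induction, $z_s\in Y_s$, and $Y_s\Vdash f$ by (R1). Since $Y_k$ meets $|g|$, condition (R2) and Lemma \ref{forcing}(a), (d) give $Y_k\Vdash p_{0,t_0}$.

If $\rho_s=\rho_{s-1}$, then $Y_{s-1}\subseteq Y_s$ by reflexivity. All steps are monotone for inclusion, so omitting these steps can only shrink the final set. As $\rho_0=\rho_k=\tau$, the remaining steps follow the pattern $(\sigma_b\tau)^j$ and produce the set $Yb^j$. Hence $Yb^j\subseteq Y_k$, and $Y\Vdash[b^j]p_{0,t_0}$ by \eqref{action}.
\end{proof}

\begin{theorem}\label{pi11}
For every $N\ge1$, the set of formulas valid in all team models is $\Pi^1_1$-complete.
\end{theorem}

\begin{proof}
Hardness follows from Lemma \ref{rec} and Harel's theorem.

For the upper bound, let $\varphi$ be given. Describe a team model with an assignment by a two-sorted structure. Its sorts are $X$ and the finite subsets of $X$. It carries membership, $x_0$, the relations $R_i$, and a predicate for each variable of $\varphi$. The relation $R_G$ is first-order definable in it. Indeed, $xR_Gx'$ holds iff there is a finite $Y\ni x$ such that $x'$ lies in every subset of $Y$ that contains $x$ and is closed, within $Y$, under the $R_i$ with $i\in G$. So the truth of $\varphi$ is expressed by a first-order sentence computable from $\varphi$.

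The second sort of an elementary substructure consists of exactly the finite subsets of its first sort. Such a substructure therefore again describes a team model with an assignment. By the L\"owenheim--Skolem theorem, it suffices to consider $X\subseteq\mathbb N$. Validity thus says that an arithmetical condition, obtained effectively from $\varphi$, holds for all choices of finitely many relations on $\mathbb N$. This is a $\Pi^1_1$ statement.
\end{proof}

\begin{corollary}
Let $N\ge1$. No system $\LA+J$ with $J$ recursively enumerable is sound and complete for the class of team models, or for the class of finite team models.
\end{corollary}

\begin{proof}
The theorems of such a system are recursively enumerable. Apply Theorem \ref{pi11} and Corollary \ref{interval}(c), respectively.
\end{proof}

\end{document}
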